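# Optimal Sequential Tests of Two Simple Hypotheses with Two Controls Need Not Be Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sequential test of two simple hypotheses in which one of two experiments is selected before each observation. Let both experiments have finitely many outcomes, all with positive rational probabilities. The optimal tests are characterized by a Bellman equation in one real variable, the likelihood ratio. We ask whether some optimal test can always be carried out by an algorithm.

The answer is negative. We construct one such model in which optimal tests exist but none is computable, even with randomization. This holds for the Lagrange problem with rational multipliers, and for minimizing the average sample number under rational bounds on the error probabilities. With a single experiment, the Lagrange problem always has a computable solution.

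## 1. Introduction. Statement of the Problem

Let a control variable $x$ take finitely many values. When $x$ is applied, an outcome $y$ from a finite set is observed, with probability $f_0(y|x)$ under $H_0$ and $f_1(y|x)$ under $H_1$, independently of the past. We call this a *rational model* if all these probabilities are positive rational numbers. The set of outcomes may depend on $x$; splitting outcomes into equal parts removes this dependence.

A *history* is a finite list of controls and outcomes. A *procedure* assigns to each history the probabilities of accepting $H_0$, of rejecting it, and of continuing with each control. The procedure is *computable* if an algorithm finds these probabilities, to any requested accuracy, at every history of positive probability.

Let $\tau$ be the number of observations, and let $\alpha=P_0(\text{reject})$ and $\beta=P_1(\text{accept})$. The *conditional problem* is to minimize $E_0\tau$ under upper bounds on $\alpha$ and $\beta$. We call a procedure *optimal* if it minimizes
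$$L=E_0\tau+\lambda_0\alpha+\lambda_1\beta ,$$
where $\lambda_0,\lambda_1$ are positive rationals.

Novikov [9] characterized the optimal procedures. They stop when the likelihood ratio leaves an interval. In Remark 6.2 of [9] he points out that the ends of this interval do not seem to help in constructing the optimal control. Our question is whether the optimal control can be constructed at all: *does every rational model admit a computable optimal procedure?*

We show that one fixed model with two controls does not. In fact, any optimal procedure for that model computes a complete consistent extension of Peano arithmetic.

Bradt and Karlin [3] already found optimal designs for two hypotheses to be very complicated, whereas Chernoff's asymptotically optimal design [4] is simple. The closest negative results concern partially observed Markov decision processes [7] and probabilistic automata. For the latter, Rote [10] proves undecidability for a fixed automaton with seven states, the initial distribution being the input. Those constructions move a hidden state by non-commuting matrices, and they exclude a common algorithm for a family of instances. Here the hidden state has two values and never moves. The likelihood ratio stays in a compact interval until stopping, so its logarithm cannot serve as an unbounded counter. Moreover, our conclusion concerns a single instance. A different computability question for sequential tests is studied in [6].

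In Section 2, we recall the structure of optimal procedures and see which parts of it are computable.

In Section 3, we construct lattice paths that avoid sparse obstacles.

In Section 4, we use these paths to run a counter machine inside a system of functional equations on a bounded interval.

In Section 5, we embed every such system in the Bellman equation of a model with two controls.

In Sections 6 and 7, we obtain the results for the Lagrange problem and for the conditional problem.

Throughout, $t^+=\max\{t,0\}$, $t^-=(-t)^+$ and $s\wedge t=\min\{s,t\}$. These operations act on vectors coordinatewise, and $\|\cdot\|$ is the maximum norm.

## 2. Structure of Optimal Procedures

Write $\lambda_0=\lambda$ and $\lambda_1=\lambda z_0$, and put
$$Z_n=z_0\prod_{i=1}^n\frac{f_1(Y_i|X_i)}{f_0(Y_i|X_i)},\qquad g(z)=\lambda\min\{1,z\}.$$
Let $\rho_N(z_0)$ be the minimum of $L$ over procedures with $\tau\le N$. By [9, Section 6], the functions $\rho_N$ decrease to a function $\rho$ satisfying
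$$\rho=\min\{g,Q\},\qquad Q=\min_xQ_x,\qquad Q_x(z)=1+\sum_yf_0(y|x)\,\rho\Big(z\frac{f_1(y|x)}{f_0(y|x)}\Big).\tag{1}$$
As an infimum of non-decreasing affine functions, $\rho$ is concave and non-decreasing.

The next lemma is essentially Theorems 3.1 and 6.1 of [9]. We include the proof because we allow randomized controls and $\tau=0$.

**Lemma 2.1.** *The minimum of $L$ is $\rho(z_0)$. A procedure is optimal if and only if, with probability one, it stops only where $g(Z_n)=\rho(Z_n)$, continues with $x$ only where $Q_x(Z_n)=\rho(Z_n)$, accepts only if $Z_\tau\le1$, and rejects only if $Z_\tau\ge1$.*

*Proof.* Let $E_0\tau<\infty$. Then $L\ge E_0[\tau+g(Z_\tau)]$, with equality exactly for the stated decisions. Since $\rho$ is bounded, telescoping gives
$$E_0[\tau+g(Z_\tau)]=\rho(z_0)+E_0\sum_{n<\tau}(Q_{X_{n+1}}-\rho)(Z_n)+E_0(g-\rho)(Z_\tau).$$
All the summands are non-negative. If a procedure makes them vanish, telescoping up to $\tau\wedge n$ gives $E_0(\tau\wedge n)\le\lambda$, so the identity applies to it. ∎

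**Lemma 2.2.** *In every rational model, $Q_x(z)$ can be computed to any accuracy for rational $z$. The sign of $g(z)-Q(z)$ is a computable function of rational $z$.*

*Proof.* Truncating an optimal procedure at $N$ increases $L$ by at most $\lambda P_0(\tau>N)\le\lambda^2/N$. Thus $0\le\rho_N-\rho\le\lambda^2/N$, and $\rho_N(z)$ is found by backward induction.

By (1), $\rho(z)\to\lambda$ as $z\to\infty$. Hence $g-Q$ is negative near $0$ and near $\infty$. It is convex on $(0,1]$ and on $[1,\infty)$, so it has at most two zeros. Those that are rational can be written into the program. At every other rational point, approximation determines the sign. ∎

**Remark 2.3.** The optimal stopping region is therefore always computable, and a model with one control always has a computable optimal procedure. So does a model whose likelihood ratios are all integer powers of one number, because only finitely many values of $Z_n$ then call for continuation. In every rational model, truncation gives computable procedures with $L$ arbitrarily close to the minimum.

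## 3. Paths Avoiding Sparse Obstacles

For $z>0$ and $v\in\mathbb Z^3$, put
$$\Delta(z)=\min_{i\in\mathbb Z}|2^iz-1|,\qquad z_v=3^{v_1}5^{v_2}7^{v_3}.$$
The function $\Delta$ is continuous and piecewise linear, and $\Delta(2z)=\Delta(z)\le1/3$. If $\Delta(z),\Delta(z')\le s$, then $\Delta(z/z')\le3s$.

We use Baker's theorem in the following form [1]: there is a constant $C_0$ such that
$$|n_0\log2+n_1\log3+n_2\log5+n_3\log7|\ge(e\|n\|)^{-C_0}$$
for every non-zero $n\in\mathbb Z^4$. The minimum defining $\Delta(z_v)$ is attained with $|i|\le8\|v\|$. Hence there is an integer $C$ such that $\Delta(z_v)\ge(2\|v\|)^{-C}$ for all $v\ne0$.

Fix $\Gamma=3\cdot2000^C$, and define the *obstacles of level* $m\ge1$ by
$$O_m=\{o\in\mathbb Z^3\setminus\{0\}:\ \Delta(z_o)\le\Gamma^{-m}\}.$$
For distinct $o,o'\in O_m\cup\{0\}$ we have $(2\|o-o'\|)^{-C}\le3\Gamma^{-m}$, and so
$$\|o-o'\|\ge1000^m.\tag{2}$$

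Let $\Omega_1$ consist of the three steps $(1,0,j)$, and $\Omega_2$ of the three steps $(0,1,j)$, where $j\in\{-1,0,1\}$. We treat the obstacles level by level, as is done with sparse errors in Gács's work [5].

**Lemma 3.1.** *For each $k\ge0$ there is a path $v^k(0)=0,v^k(1),v^k(2),\dots$, with its first $k$ steps in $\Omega_1$ and all later steps in $\Omega_2$, such that*
$$\|v^k(t)-o\|>m\quad\text{for all }t\ge0,\ m\ge1,\ o\in O_m.$$
*The point $v^k(t)$ is computable from $k$ and $t$.*

*Proof.* Fix $M$ and put $p_{M+1}=0$. For $m=M,\dots,1$ we define functions $p_m$ on $[0,\infty)$ with $p_m(0)=0$ and Lipschitz constant at most $2^{1-m}$. The curves
$$\pi_m(t)=\big(t\wedge k,\ (t-k)^+,\ p_m(t)\big)$$
are then 1-Lipschitz. Such a curve can be within $20^m$ of a point $o$ only when $|t-t_o|\le2\cdot20^m$, where $t_o=o_1+o_2$.

Call $o\in O_m$ *close* if $\pi_{m+1}$ comes within $20^m$ of it. Obtain $p_m$ by adding to $p_{m+1}$, for each close $o$, the tent
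$$T_o(t)=\big(8\cdot20^m-2^{-m}|t-t_o|\big)^+.$$
Where $T_o(t)>0$, we have $\|\pi_{m+1}(t)-o\|\le10\cdot40^m$. By (2), the tents have disjoint supports and vanish at $0$. So $p_m$ has the required properties.

We claim that $\pi_m$ stays farther than $20^m$ from $O_m$. If $o$ is close and $|t-t_o|\le2\cdot20^m$, then $|p_{m+1}(t)-o_3|\le5\cdot20^m$ and $T_o(t)\ge7\cdot20^m$. This settles the close points. A point that is not close could be approached only where the curve has changed. There $\pi_m(t)$ is within $14\cdot40^m$ of a close point, and (2) applies.

The subsequent changes total less than $\frac8{19}20^m$. Hence $\pi_1$ stays farther than $m+1$ from $O_m$ for every $m\le M$.

The restriction of $p_m$ to $[0,t]$, for integer $t$, is obtained by a finite rational computation from that of $p_{m+1}$ to $[0,t+10\cdot40^m]$. By (2), $p_M$ vanishes for $t<1000^M-10\cdot40^M$. So passing from $M-1$ to $M$ does not change $p_1$ on $[0,1000^M-11\cdot40^M]$. Thus $\pi_1$ stabilizes effectively as $M\to\infty$. Take the limit curve at integer times and round its third coordinate down. ∎

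## 4. Simulation of a Counter Machine

Let $W_a,W_b$ be disjoint recursively enumerable sets of non-negative integers. Take a counter machine [8] which, started with $k$ in its first counter, reaches the final state $x\in\{a,b\}$ if and only if $k\in W_x$. We arrange that the initial state is never re-entered and that a step leaves final configurations unchanged.

By an *expression* we mean a map built from its variables by rational linear combinations, maxima and minima. Expressions are Lipschitz and positively homogeneous. Simulating machines by piecewise linear maps is a standard device (see [11]), and we use it as follows.

Code a configuration by the vector $\xi$ consisting of the indicators of the states and the numbers $2^{-c}$, where $c$ runs over the contents of the counters. The codes lie in finitely many boxes, in each of which the state is fixed and every counter coordinate is either equal to $1$ or in $[0,1/2]$. Distinct boxes are at least $1/2$ apart. On a box $\mathcal B$, a machine step is an affine map $F_{\mathcal B}$ whose coordinates are at most $2$ on the unit cube. Hence
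$$\max_{\mathcal B}\big(F_{\mathcal B}(\xi)-4\operatorname{dist}(\xi,\mathcal B)\big)^+$$
performs one step on every code. Multiplying all constant terms by a new variable $\mu$ gives a non-negative expression that performs the step on codes scaled by $\mu$.

Denote this expression by $F_\omega(\mu,\xi)$ for $\omega\in\Omega_2$. For $\omega\in\Omega_1$, let $F_\omega(\mu,\xi)$ be $\xi$ with its first counter coordinate halved. For an extra symbol $*$, let $F_*(\mu,\xi)=\xi$.

Let $\Lambda=\{v\in\mathbb Z^3:v_1,v_2\ge0,\ |v_3|\le v_1+v_2\}$, and write $|v|=v_1+v_2$. Let $C_v$ be the code after $v_2$ steps on input $v_1$.

We want to store $C_v$ on a very short interval around $z_v$, modulo powers of $2$. These points are dense, so the intervals overlap. We shall let an earlier record erase a later one, and Lemma 3.1 will show that enough records survive.

A *record* is a non-negative vector $(\mu,u,e,\xi)$. Its entries are called amplitude, validity, offset and code. Put
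$$G(\gamma;\mu,e,\xi)=\big(\mu\wedge\gamma,\ (\gamma-\mu)^+,\ e\wedge\gamma,\ \xi\wedge\gamma\big).$$
As $\gamma$ decreases to $0$, this erases the record continuously. If $e$ and the coordinates of $\xi$ are at most $\mu$, the validity reaches zero before any other entry changes. Define the *seed*
$$h_*(z)=G\big(\min\{2,\,4-4\Gamma\Delta(z)\}^+;\ 1,\ \Gamma\Delta(z),\ C_0\big).$$

Let $h=(\mu,u,e,\xi)$ be an unknown record-valued function on $(0,\infty)$. Its seven *inputs* $(\mu_\omega,u_\omega,e_\omega,\xi_\omega)$ at $z$ are $h(z/z_\omega)$ for $\omega\in\Omega_1\cup\Omega_2$, and $h_*(z)$ for $\omega=*$. Put $\bar\mu=\max_\omega\mu_\omega$ and
$$\gamma_\omega=\min\{2u_\omega,\ 4\mu_\omega-2\bar\mu,\ 4\mu_\omega-4\Gamma e_\omega\}^+ .$$
For $\omega\in\Omega_1$, also include in this minimum twice the initial-state coordinate of $\xi_\omega$. Note that $\gamma_\omega\le2\mu_\omega$. We call the input $\omega$ *active* if $\gamma_\omega>0$.

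Let $\xi^x$ be the coordinate of the final state $x$. Consider the equations
$$h(z)=\varepsilon\max_\omega G\big(\gamma_\omega;\ \mu_\omega,\ \Gamma e_\omega,\ F_\omega(\mu_\omega,\xi_\omega)\big),\tag{3}$$
$$R_x(z)=\varepsilon\max\Big\{u(z)\wedge\xi^x(z),\ \max_{\omega\in\Omega_2}\big[R_x\wedge(\gamma_\omega-\mu_\omega)^+\big](zz_\omega)\Big\},\quad x=a,b.\tag{4}$$
Equation (3) runs the machine, and (4) carries its answer back. For small $\varepsilon\le1/4$ they define a contraction on bounded non-negative functions. Thus they have a unique such solution, and it is invariant under $z\mapsto2z$.

**Lemma 4.1.** *Each $z$ with $\mu(z)>0$ can be given a label $v\in\Lambda$ such that*
$$\Delta(z/z_v)<\Gamma^{-|v|-2},\qquad h(z)=\varepsilon^{|v|+1}G\big(\gamma;\ 1,\ \Gamma^{|v|+2}\Delta(z/z_v),\ C_v\big),\tag{5}$$
*where $\gamma=\varepsilon^{-|v|}\max_\omega\gamma_\omega\in(0,2]$. If the seed is active at $z$, then $v=0$. If $\omega\ne*$ is active at $z$, then $z/z_\omega$ has label $v-\omega$.*

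*Proof.* Inactive inputs contribute zero to (3), and $\mu(z)>0$ exactly when some input is active. An active input has
$$\mu_\omega>\bar\mu/2\ge\mu(z)/(2\varepsilon)\ge2\mu(z).$$
We may therefore use induction on the least $n$ with $\mu(z)>2^{-n}\sup\mu$.

An active input has positive validity, so $G$ has not altered its other entries. Its amplitude is thus $1$ for the seed, and $\varepsilon^{|v'|+1}$ for a point with label $v'$. All active amplitudes lie in $(\bar\mu/2,\bar\mu]$, so they are equal. In particular, an active seed is the only active input, and then (5) holds with $v=0$.

Otherwise, each active $\omega$ proposes the label $v=v'+\omega$, where $v'$ is the label of $z/z_\omega$. All proposals have the same $|v|=m$. The inequality $\Gamma e_\omega<\mu_\omega$ gives the first part of (5). The difference of two distinct proposals would therefore belong to $O_{m+1}$ and have norm at most $2m$, contrary to (2). So the proposals coincide.

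If an active $\omega$ is in $\Omega_1$, its input is in the initial state, so $v'_2=0$. Hence, for every active $\omega$, we have $F_\omega(\mu_\omega,\xi_\omega)=\varepsilon^mC_v$. The active terms of (3) now differ only in $\gamma_\omega$, and $G$ is non-decreasing in this argument. This proves (5). ∎

Let $\zeta_k$ be the number in $[1,2)$ obtained from $z_{v^k(k)}$ by multiplying by a power of $2$. It has the form $2^i3^k7^j$ and is computable from $k$.

**Lemma 4.2.** *$R_x(\zeta_k)>0$ if and only if $k\in W_x$.*

*Proof.* Write $v(t)=v^k(t)$. We show by induction that $z_{v(t)}$ has label $v(t)$, that the input arriving along the path has $\gamma_\omega=2\mu_\omega>0$, and that
$$h(z_{v(t)})=\varepsilon^{t+1}(1,1,0,C_{v(t)}).$$
For $t=0$ the input in question is the seed. It has the largest amplitude, and the claims follow.

For $t\ge1$ the input along the path is $\varepsilon^t(1,1,0,C_{v(t-1)})$. By Lemma 4.1, it is enough to check that no input has a larger amplitude. The seed vanishes because $v(t)\notin O_1\cup\{0\}$. An input $\omega'$ of larger amplitude would have a label $v'$ with $m=|v'|\le t-2$. Then $o=v(t)-\omega'-v'$ is non-zero, and (5) gives $o\in O_{m+2}$. But $\|v(t)-o\|\le m+1$, contrary to Lemma 3.1.

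If $k\in W_x$, the first term of (4) is positive at $z_{v(t)}$ for large $t$. The second term carries positivity back along the path to $t=k$.

Conversely, let $R_x(z)>0$ at a point whose label has first coordinate $k$. If the first term of (4) is positive, (5) shows that the machine reaches $x$ on input $k$. Otherwise, some $\omega\in\Omega_2$ is active at $zz_\omega$ and $R_x(zz_\omega)\ge R_x(z)/\varepsilon$. The label of $zz_\omega$ again has first coordinate $k$. Since $R_x$ is bounded, the second case cannot repeat forever. ∎

We now put (3) and (4) in a normal form. A *network* is a finite system
$$d_i(z)=\phi_i(z)+\varepsilon\sum_{(j,w,c)\in T_i}c\,d_j^+(wz),\qquad z>0,\tag{6}$$
whose indices are called *nodes*. Each $T_i$ is a finite list of terms with rational $w>0$ and $c\ne0$. Each *free term* $\phi_i$ is continuous and piecewise linear, has finitely many pieces with rational coefficients, and equals $-1$ outside a compact subset of $(0,\infty)$. These data do not depend on $\varepsilon$. For small $\varepsilon$ there is a unique bounded solution, and $d_i=\phi_i+O(\varepsilon)$.

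**Lemma 4.3.** *There is a network with two distinguished nodes $0$ and $1$ such that, for all small $\varepsilon$:*

*(i) $d_1(\zeta_k)$ is negative for $k\in W_a$, positive for $k\in W_b$, and zero otherwise;*

*(ii) $d_0>0$ on $[1/7,14]$, and $T_0$ consists of $(1,1,1)$ and the terms $(0,w,1)$ with $w\in\{2,1/2,3,7,1/7\}$.*

*Proof.* Write (3) and (4) as $H=\varepsilon\mathcal F[H]$, where $H=(h,R_a,R_b)$. For a non-negative vector function $X$ vanishing outside $[1/2,4]$, put $\hat X(z)=\max_{i\in\mathbb Z}X(2^iz)$. On $[1/2,4]$, the function $\mathcal F[\hat X](z)$ is a fixed non-negative expression in finitely many values $X(wz)$ and $h_*(wz)$.

Using $\max\{s,t\}=t+(s-t)^+$ and $t=t^+-(-t)^+$, write this expression as a composition of $n$ layers, each a linear map followed by positive parts. Introduce one node for each coordinate of each layer. Let $X$ be the positive part of the last layer, and feed it to the first layer. Supply the seed by nodes with empty lists, whose free terms agree with $h_*$ on a sufficiently large interval.

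Give the nodes of the last layer a free term $\phi\le0$ which is $0$ on $[1,2]$ and $-1$ outside $[1/2,4]$. Give the other layers free terms vanishing on $[1/2,4]$. For small $\varepsilon$, the function $X$ vanishes outside $[1/2,4]$, and on this interval
$$X=\big(\phi+\varepsilon^n\mathcal F[\hat X]\big)^+.$$
Since $\mathcal F[\hat X]$ is non-negative and invariant under $z\mapsto2z$, it follows that $\hat X=\varepsilon^n\mathcal F[\hat X]$ and that $X=\hat X$ on $[1,2]$. So $X$ agrees on $[1,2]$ with the solution of (3) and (4) for the parameter $\varepsilon^n$.

Add a node $1$ with $d_1=\varepsilon(R_b-R_a)$ on $[1,2]$, and apply Lemma 4.2. Finally, add a node $0$ with the stated list and with $\phi_0=1$ on $[1/7,14]$. ∎

## 5. Networks as Bellman Equations with Two Controls

Fix a network. Choose an integer $r\ge2$ such that, with $J_m=[r^{-m},r^m]$, all the numbers $w$ lie in $J_1$ and all $\phi_i$ equal $-1$ outside $J_1$. Put $\varepsilon=\kappa^4$, where $\kappa>0$ is a small rational. We first rewrite the network with affine free terms and with monotone dependence on the unknowns.

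Each $\phi_i$ is a rational linear combination of $1$ and functions $(t-z)^+$. For each of these, introduce an *auxiliary* node $j$ with an empty list and with $\psi_j(z)=1$ or $\psi_j(z)=t-z$. Append to $T_i$ the terms $(j,1,c)$ that represent $\phi_i$. For use in Section 7, also introduce auxiliary nodes with $\psi_j=0$ and $\psi_j=1-z$, and append to each original list their cancelling terms $(j,1,1)$ and $(j,1,-1)$.

Put $D_i=\kappa^4d_i$ and $\psi_i=0$ at the original nodes, and $D_j=\psi_j$ at the auxiliary ones. Then
$$D_i(z)=\psi_i(z)+\kappa^4\sum_{(j,w,c)\in T_i}c\,D_j^+(wz).\tag{7}$$

Replace each node $i$ by four *sites* $i1,i2,i3,i4$. Write $j[c]=j3$ for $c>0$ and $j[c]=j4$ for $c<0$. Consider the system
$$\begin{aligned}
u_{i1}(z)&=\psi_i(z)+\kappa^2\sum_{T_i}|c|\big(u^+_{j[c]}(wz)-1\big),&\quad u_{i3}&=1+\kappa^2u_{i1}^+,\\
u_{i2}(z)&=-\psi_i(z)+\kappa^2\sum_{T_i}|c|\big(u^+_{j[-c]}(wz)-1\big),&\quad u_{i4}&=1-\kappa^2u_{i2}^-.
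\end{aligned}\tag{8}$$
For a site $s$, let $\psi_s$ be the affine function formed by the terms of its equation that contain no unknown.

**Lemma 5.1.** *Suppose that (8) holds on $J_3$, and that $u_s=\psi_s+O(\kappa)$ on $J_4$ for all sites. Then, for small $\kappa$, $u_{i1}=D_i$ on $J_1$ for all nodes.*

*Proof.* The functions $u_{j3}$ and $u_{j4}$ are positive. Substituting their equations, we find that on $J_2$ both $u_{i1}$ and $-u_{i2}$ equal the right-hand side of (7), with each $D_j$ replaced by $u_{j1}$ or by $-u_{j2}$.

These replacements equal $\psi_j$ for auxiliary $j$, and are $O(\kappa)$ for original $j$. For original $i$, the three functions $u_{i1}$, $-u_{i2}$ and $D_i$ are therefore $\kappa^4(\phi_i+O(\kappa))$ on $J_2$. Their positive parts vanish on $J_2\setminus J_1$. Hence the supremum of all $|u_{i1}-D_i|$ and $|u_{i2}+D_i|$ over $J_1$ is at most $O(\kappa^4)$ times itself, and so is zero. ∎

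The proof of the next theorem uses the fact that two observations commute. This gives a closed equation for the advantage of one control over the other, in terms of its positive and negative parts. Berry [2] used a recursion of this kind for the two-armed bandit.

**Theorem 5.2.** *Let $\lambda=3/2$. For every small rational $\kappa>0$, there are a rational model with two controls $a,b$ and positive rationals $q_i$ such that, for every node $i$ and every $z\in J_1$:*

*(i) $Q(q_iz)<g(q_iz)$ and $Q_a(q_iz)-Q_b(q_iz)=\kappa D_i(z)$;*

*(ii) if $D_i(z)>0$ and $(j,w,c)\in T_i$ with $c>0$, then two specified outcomes of $b$, depending only on this term, take every optimal procedure from $q_iz$ to $q_jwz$. At both steps, continuing with $b$ is the only optimal action.*

*Proof.* **Placing the sites.** Call a term $\kappa^2c\,u_{s'}^+(wz)$ in the equation of $s$ a *$b$-arc* $(s,s',w,c)$. Call a term $-\kappa^2u^-_{s'}(z)$ an *$a$-arc* $(s,s',1,1)$. There are no loops, and all arcs from a given site have the same type.

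Number the sites $1,\dots,S$, with the sites $i4$ first. Put
$$N=3\cdot4^S,\qquad n_s=N+3\cdot4^s,\qquad q=r^6,\qquad U=q^{3N+2}.$$
The *cells* are the intervals $q^nJ_4$ for $n=3,6,\dots,3N$, and cell $n_s$ belongs to site $s$. Define
$$K_xF(z)=\sum_{x\text{-arcs }(s,s',w,c)}c\,F(q^{n_{s'}-n_s}wz),\qquad x=a,b.$$
All the dilation factors lie in $[1/U,U]$, and those of $K_a$ exceed $1$.

The dilation of an arc $(s,s',w,c)$ maps $q^{n_t}J_3$ into cell $n_t+n_{s'}-n_s$. If $t\ne s$, call this cell *stray*, and give it the type of the arc.

A sum of at most three powers of $4$ determines its summands. So no stray cell belongs to a site, because $4^t+4^{s'}=4^s+4^{t'}$ would force $s\in\{t,s'\}$. Likewise, suppose that an arc from $\bar s$ to $\bar s'$, applied at $\bar t$, gives the same stray cell. Then $4^t+4^{s'}+4^{\bar s}=4^{\bar t}+4^{\bar s'}+4^s$, which forces $s=\bar s$. So no stray cell has both types.

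**The model.** Put
$$B=U^3,\qquad\eta=\frac1{3(B+1)},\qquad\ell(z)=\tfrac32\eta(B-z)=\tfrac32(1-\eta-\eta z)-1.$$
In the sums below, $n$ runs over the integers in $[2,3N+2]$ not divisible by $3$. Take an integer $M$ and rationals $\sigma_n\in(-M,M)$, to be chosen later. Constants in $O(\cdot)$ may depend on the network and on $M$, but not on $\kappa$ or the $\sigma_n$. Define
$$S_aF(z)=\kappa\sum_nM\,F(Bz/q^n),\qquad S_bF(z)=\kappa\sum_n(M+\sigma_n)F(Bz/q^n),$$
$$P_x=S_x+\kappa^2K_x,\qquad\Phi(z)=-1+\sum_n\sigma_n\ell^+(Bz/q^n)=-1+\ell(0)\sum_n\sigma_n(1-z/q^n)^+.$$

Control $x$ has the following outcomes.

- For each term $c\,F(wz)$ of $P_x$, an outcome with probability $c$ under $H_0$ and $cw$ under $H_1$.
- A *low* outcome with probabilities $p_x$ and $\eta$, where $p_a=1-\eta$ and $p_b=1-\eta-2\kappa/3$.
- A *high* outcome with the remaining probabilities, $\eta+O(\kappa)$ and $1-\eta+O(\kappa)$.

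For small $\kappa$ this is a rational model, and the likelihood ratio of the high outcome exceeds $B+1$.

**The Bellman equation.** Put
$$V=\tfrac32-\rho,\qquad V_a=\ell+P_aV,\qquad V_b=\ell-\kappa+P_bV,\qquad\delta=V_b-V_a .$$
Since $Q\ge1$, we have $\rho\ge g\wedge1$, and $\rho=g$ on $(0,2/3]$. The low outcome alone gives $Q_x(z)\ge1+\min\{\frac32\eta z,p_x\}$. Hence $V=0$ on $[B+1,\infty)$, and stopping is the only optimal action beyond $B+1$.

From $[1,B+1]$, the low outcome leads below $2/3$ and the high outcome leads above $B+1$. So $\frac32-Q_x=V_x$ on $[1,B+1]$. Beyond $B+1$, both $V_x$ are negative for small $\kappa$. Therefore
$$V=\max\{0,V_a,V_b\}\quad\text{on }[1,\infty).$$
It follows that $V=\ell^++O(\kappa)$ there. Since $\delta=-\kappa+(P_b-P_a)V$, we get
$$\delta=\kappa\Phi+O(\kappa^2)\quad\text{on }[1,\infty).\tag{9}$$

In particular, $\delta<0$ on $[U,\infty)$. On $[B,\infty)$ this gives $V\le P_aV$. The operator $P_a$ has dilation factors above $1$ and total weight below $1$, so $V=0$ on $[B,\infty)$. On $[1,B)$ we have $V_a\ge\ell>0$, so $Q<g$ there. Consequently,
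$$V=\ell^++P_aV+\delta^+\quad\text{on }[1,\infty).\tag{10}$$
On $[U,\infty)$ we have $S_aV=S_bV=\delta^+=0$. Thus $V$ coincides there with the locally finite sum
$$V^0=\sum_{m\ge0}\kappa^{2m}K_a^m\ell^+.$$

**A closed equation for $\delta$.** Let $z\in q^{n_s}J_3$. All dilations in $P_a$ and $P_b$ map $z$ into $[1,\infty)$. Apply $P_b-P_a$ to (10). Since the operators commute,
$$\delta+\kappa=(P_b-P_a)\ell^++P_b\delta^++P_a(\kappa-\delta^-)\quad\text{at }z.$$
The dilations in $S_a$ and $S_b$ map $z$ into $[U^2,\infty)$. There $\delta^+=0$ and $\kappa-\delta^-=\kappa^2(K_b-K_a)V^0$. Hence
$$\delta=\kappa\Phi+\kappa^2\Psi+\kappa^2K_b\delta^+-\kappa^2K_a\delta^-\quad\text{on }q^{n_s}J_3,\tag{11}$$
where
$$\Psi=(K_b-K_a)\ell^++\kappa K_a1+S_a(K_b-K_a)V^0.$$

The function $\Psi$ does not depend on the $\sigma_n$. Its first two terms are affine on $(0,U]$. The breakpoints of $V^0$ have the form $Bq^{-3m}$, so those of the third term have the form $q^{n'}/w$ with $3\nmid n'$ and $w\in J_1$. As $q=r^6$, none of these lies in a cell. Thus $\Psi$ is affine on each cell, with rational coefficients that stay bounded as $\kappa\to0$.

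**Choice of the coefficients.** We require that

- $\Phi(q^{n_s}z)=\psi_s(z)-\kappa\Psi(q^{n_s}z)$ for every site $s$ and $z\in J_4$;
- $\Phi=1$ on the stray cells of type $a$;
- $\Phi=-1$ on all the remaining cells;
- $\Phi$ is constant on $(0,q^2]$.

The functions $(1-z/q^n)^+$ form a basis of the continuous piecewise linear functions with knots $q^n$ that vanish beyond $U$. Each cell lies between its own pair of consecutive knots. So the requirements determine unique rational $\sigma_n$. As $\kappa\to0$ with $M$ fixed, these tend to limits that do not depend on $M$. Choose $M$ larger than the absolute values of these limits, and then take $\kappa$ small.

Put $u_s(z)=\delta(q^{n_s}z)/\kappa$. By (9), $u_s=\psi_s+O(\kappa)$ on $J_4$. Also by (9), $\delta^-=0$ on stray cells of type $a$, and $\delta^+=0$ on stray cells of type $b$. So only the arcs from $s$ contribute to (11), which becomes exactly (8) on $J_3$. Lemma 5.1 now gives (i), with $q_i=q^{n_{i1}}$.

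For (ii), take the outcomes corresponding to the arcs $(i1,j3,w,c)$ and $(j3,j1,1,1)$. At the starting point and at the intermediate point, $Q<g$ and $\delta>0$. The assertion follows from Lemma 2.1. ∎

## 6. Non-Computability of Optimal Procedures

**Theorem 6.1.** *Let $W_a,W_b$ be disjoint recursively enumerable sets. There are a rational model with two controls $a,b$, rational multipliers $\lambda_0,\lambda_1$, and a computable sequence of histories $\mathbf h_0,\mathbf h_1,\dots$ with the following properties.*

*Every optimal procedure reaches each $\mathbf h_k$ with positive probability and continues after it. If $k\in W_x$, then $x$ is the only optimal control after $\mathbf h_k$. If $k\notin W_a\cup W_b$, both controls are optimal.*

*Proof.* Apply Theorem 5.2 to the network of Lemma 4.3, and take $\lambda=3/2$ and $z_0=q_0$.

From $k$ we can compute a representation of $\zeta_k$ as a product of factors $2^{\pm1},3,7^{\pm1}$ whose partial products lie in $[1/7,14]$. It suffices to return to $[1,2)$, using factors $2^{\pm1}$, after each factor $3$ or $7^{\pm1}$.

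By Lemma 4.3(ii) and Theorem 5.2(ii), this gives a history leading from $q_0$ to $q_0\zeta_k$ and then to $q_1\zeta_k$, along which every optimal procedure must continue with $b$. Call it $\mathbf h_k$. At its end, $Q<g$ and $Q_a-Q_b=\kappa^5d_1(\zeta_k)$. Now use Lemma 4.3(i) and Lemma 2.1. ∎

From now on, let $W_a$ and $W_b$ be the sets of indices of programs that halt, on empty input, with output $0$ and $1$, respectively. A set *separates* them if it contains $W_b$ and misses $W_a$. No recursive set does so. The oracles that compute a separating set are exactly those that compute a complete consistent extension of Peano arithmetic [12, Chapter 10].

**Theorem 6.2.** *For the corresponding model and multipliers, no optimal procedure is computable. Moreover, the following properties of an oracle are equivalent:*

*(i) it computes an optimal procedure for this problem;*

*(ii) it computes a complete consistent extension of Peano arithmetic;*

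*(iii) for every rational model and all positive rational multipliers, it computes an optimal procedure.*

*Proof.* Given an optimal procedure, approximate to within $1/4$ the probability that it applies $b$ after $\mathbf h_k$. By Theorem 6.1, the set of $k$ for which the approximation exceeds $1/2$ is a separating set. This proves the first assertion, and that (i) implies (ii).

Assume (ii), and take any rational model. Given a rational $z$ and controls $x,x'$, use Lemma 2.2 to write a program that approximates $Q_x(z)-Q_{x'}(z)$ until it detects a sign. Let it output $0$ for a negative sign and $1$ for a positive sign. Choose $x'$ if its index belongs to the separating set, and $x$ otherwise. The chosen control is never the worse of the two. Successive comparisons give a control minimizing $Q_x(z)$, and Lemma 2.2 supplies the stopping rule. This proves (iii), which contains (i). ∎

**Remark 6.3.** Keep this model and $\lambda_0$ fixed, and let $\lambda_1=\lambda_0q_1\zeta_k$. Then $a$ is an optimal first control if and only if $k\notin W_b$. So it is undecidable, given a rational $\lambda_1$, whether $a$ is an optimal first control.

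The truncated problems used in [9] converge in value at the explicit rate $\lambda^2/N$. Nevertheless, no horizon $N$ computable from $\lambda_1$ guarantees that their optimal first controls are optimal without truncation. Such a horizon would give a recursive separating set.

**Remark 6.4.** Theorems 6.1 and 6.2(i)–(ii) also hold for a Bayesian criterion that charges for observations under both hypotheses. Add $\frac34\eta z_0E_1\tau$ to $L$, which adds $\frac34\eta z$ to each $Q_x(z)$. Change the probability of the low outcome under $H_1$ from $\eta$ to $\eta/2$. Stopping is still the only optimal action beyond $B+1$, and $\frac32-Q_x=V_x$ on $[1,B+1]$ with the same function $\ell$. The rest of the argument is unchanged.

## 7. Consequences for the Conditional Problem

A conditional problem could lack a computable solution merely because its error bounds are non-computable numbers. We show that rational bounds suffice. The existence assertion below uses randomized controls, and this is the only place where we need them.

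**Theorem 7.1.** *In the model of Theorem 6.2, with $\kappa$ sufficiently small, there is a non-empty open set of pairs $(\alpha_0,\beta_0)$ with the following property. The minimum of $E_0\tau$ subject to $\alpha\le\alpha_0$ and $\beta\le\beta_0$ is attained, but not by any computable procedure. In particular, this happens for some rational $\alpha_0,\beta_0$.*

*Proof.* Let $\mathcal C$ be the set of error pairs of optimal procedures. It is convex, since we may choose between two procedures at random before starting. If $(\alpha_0,\beta_0)\in\mathcal C$, an optimal procedure with these errors solves the conditional problem [9, Theorem 2.1]. Every other solution has no larger $L$, so it is optimal, and hence not computable. It remains to find two non-parallel segments in $\mathcal C$.

For $\gamma\in\{0,1\}$, let $j$ be the auxiliary node with $\psi_j(z)=\gamma(1-z)$ introduced for this purpose in Section 5. By Theorem 5.2, a history of length two takes every optimal procedure from $q_0$ to $q_j$. There $Q_a-Q_b=\kappa\psi_j(1)=0$. Compare two optimal procedures that differ only in applying $a$ or $b$ after this history.

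From any point of $[1,B)$, an optimal procedure continues, accepts after the low outcome, and rejects after the high one. So it accepts with probability $1-\eta+O(\kappa)$ under $H_0$, and $\eta+O(\kappa)$ under $H_1$.

From $q_j$, the outcome with likelihood ratio $B/q^n$ leads to rejection if $q^n<q_j$, and into $[1,B)$ if $q^n>q_j$. The outcomes coming from $K_x$ have probability $O(\kappa^2)$. Put
$$\Sigma_0=\sum_{q^n>q_j}\sigma_n,\qquad\Sigma_1=\sum_{q^n>q_j}\sigma_nB/q^n .$$
Replacing $a$ by $b$ changes the conditional probabilities of acceptance under $H_0$ and $H_1$ by
$$\kappa\big((1-\eta)\Sigma_0-\tfrac23\big)+O(\kappa^2)\qquad\text{and}\qquad\kappa\eta\Sigma_1+O(\kappa^2),$$
respectively.

On the cell containing $q_j$, we have $\Phi(z)=-1+\ell(0)\Sigma_0-\frac32\eta\Sigma_1z$. By construction, its coefficients differ by $O(\kappa)$ from those of $\gamma(1-z/q_j)$. Hence
$$\Sigma_0=\frac{1+\gamma}{\ell(0)}+O(\kappa),\qquad\eta\Sigma_1=\frac{2\gamma}{3q_j}+O(\kappa).$$
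The history is $q_j/q_0$ times as likely under $H_1$ as under $H_0$. So $(\alpha,\beta)$ changes by a positive multiple of
$$\Big(\frac23-\frac{(1-\eta)(1+\gamma)}{\ell(0)},\ \ \frac{2\gamma}{3q_0}\Big)+O(\kappa).$$
The leading vector does not depend on $\kappa$. For $\gamma=0$ it is horizontal, and it is non-zero because $\ell(0)=\frac32(1-\eta)-1$. For $\gamma=1$ it is not horizontal. Thus the two segments are not parallel when $\kappa$ is small, and $\mathcal C$ has non-empty interior. ∎

**Remark 7.2.** By Remark 2.3, the number of controls in Theorem 6.2 cannot be reduced. The number of outcomes in our model is very large. We do not know whether a rational model with two Bernoulli experiments always has a computable optimal procedure.
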